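# Terminal velocity and runaway gaits beyond the perturbed Stokes regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A body that repeats a prescribed cycle of shape changes against linear viscous drag might be expected to have a terminal velocity, meaning an eventual bound on its speed that does not depend on how it started. This is known when inertia is small compared with damping. We ask whether it holds for arbitrary inertia, and find that the answer depends on the symmetry group. For a unimodular Lie group of positive dimension, every gait of every swimmer has a terminal velocity if and only if the Lie algebra is $\mathbb R$, $\mathfrak{se}(2)$ or $\mathfrak{so}(3)$. For every other such group, some gait of some swimmer admits exponentially growing speed.

For the three exceptional algebras and compact shape spaces, we bound the speed for all shape motions of bounded rate. For planar swimmers without added mass, the eventual speed is at most a constant times the maximal shape speed, uniformly in the inertia-damping ratio.

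In three dimensions we exhibit a propeller with one shape variable and slender-body drag. For large enough strokes and inertia, its speed grows exponentially from an open set of initial conditions. This behavior survives all sufficiently $C^1$-small changes of the swimmer's inertia and linear drag coefficients.

## 1 Introduction

This paper concerns bodies that move by cycling their shape in a medium which resists motion linearly. Such a cycle is a *gait*. When the inertia-damping ratio $\epsilon$ vanishes, body velocity is a linear function of shape velocity (Kelly and Murray, 1996). When $\epsilon$ is small but positive, trajectories approach a *slow manifold* on which this law holds up to small corrections (Eldering and Jacobs, 2016; Kvalheim, Bittner and Revzen, 2019).

Kvalheim et al. (2019) allow an arbitrary symmetry group, and they prove global stability of the slow manifold in two steps. They first show that the body momentum enters a fixed bounded set, and then that it converges to the manifold. Both steps assume small $\epsilon$, and the authors expect the manifold to disappear when $\epsilon$ is large. Our question concerns the first step: *for which symmetry groups does the bounded set exist regardless of the swimmer, the gait and $\epsilon$?* Without such a set, a gait need not have a finite long-run speed to be measured or optimized.

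Dissipation alone does not settle this question. Drag removes kinetic energy at a rate proportional to that energy. Shape change can supply energy at such a rate too, as it does when a spinning skater pulls in her arms.

Earlier work treats particular systems. Gidoni and Margheri (2024) prove boundedness and convergence for viscous crawlers on a line. Borisov, Mamaev and Vetchanin (2018) study a planar foil with an oscillating internal mass, bounding its energy by KAM theory when there is no friction and exploring its attractors numerically when there is. Giorgio-Serchi and Weymouth (2016) show that varying added mass can cancel the damping of a spring-mounted body.

The closest precedent we know of is due to Bizyaev, Borisov and Kuznetsov (2019). They found that friction and a moving mass can accelerate a nonholonomic sleigh without bound, by parametric resonance. This occurs for a special placement of the mass which makes the equations linear, and in their simulations the growth saturates when the placement is perturbed. The underlying linear mechanism, instability produced by alternating between stable systems, is classical (Liberzon, 2003).

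We answer the question for all unimodular groups, a class which contains every Lie subgroup of $\mathsf{SE}(3)$. The answer is not monotone in the group. Swimmers that can only translate in a plane may run away. Swimmers that can also turn in that plane never do. Swimmers in space may run away again, and can do so robustly.

## 2 Background

We use the model of Kvalheim et al. (2019, App. A). The configuration space is $S\times G$. The *shape space* $S$ is a compact manifold, possibly with boundary, and $G$ is a Lie group with Lie algebra $\mathfrak g$. We fix a metric on $S$ and an inner product on $\mathfrak g$.

A *swimmer* consists of the following smooth data on $S$:

- symmetric positive definite maps $I(r),V(r)\colon\mathfrak g\to\mathfrak g^*$, the locked inertia and drag tensors;
- $\mathfrak g$-valued one-forms $A_{\rm mech},A_{\rm visc}$, the local mechanical and viscous connections.

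In the notation of that paper, $I=\bar{\mathbb I}_{\rm loc}$ and $V=-\bar{\mathbb V}_{\rm loc}$. All such data come from a mechanical system: take twice the kinetic energy to be $|\dot r|^2+\langle I(\xi+A_{\rm mech}\dot r),\xi+A_{\rm mech}\dot r\rangle$, and define the dissipation function likewise.

For a prescribed shape motion $r(t)$, the body velocity $\xi$ and the body momentum $p$ (divided by the mass parameter) satisfy

$$
\xi=\Omega-A_{\rm mech}\dot r,\qquad \Omega:=I^{-1}p,\qquad
\dot p=\mathrm{ad}^*_\xi p-\epsilon^{-1}V(\xi+A_{\rm visc}\dot r).\tag{1}
$$

Here $\langle \mathrm{ad}^*_\xi p,\zeta\rangle=\langle p,[\xi,\zeta]\rangle$. We write

$$
H:=\tfrac12\langle p,\Omega\rangle,\qquad
\lambda_0:=\min_{r\in S,\ \xi\neq0}\frac{\langle V\xi,\xi\rangle}{\langle I\xi,\xi\rangle}>0 .
$$

Replacing $r(t),p(t)$ by $r(\epsilon t),\epsilon p(\epsilon t)$ reduces (1) to the case $\epsilon=1$. In that case, if $|\dot r|\le B$, the identity $\langle\mathrm{ad}^*_\Omega p,\Omega\rangle=0$ gives

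$$
\dot H\le-(2\lambda_0-CB)H+CB\sqrt H,\tag{2}
$$

where $C$ depends only on the swimmer. Hence solutions exist for all positive time. Inequality (2) bounds them uniformly only when $B$ is small.

**Definition 1.** A *gait* is a smooth periodic curve $r(t)$. For a given $\epsilon$, it has a *terminal velocity* if there is an $R$ such that $\limsup_{t\to\infty}|\xi(t)|\le R$ for all solutions of (1). A solution is a *runaway* if $\liminf_{t\to\infty}t^{-1}\log|\xi(t)|>0$.

In both notions $\xi$ may be replaced by $p$. Recall that $\mathfrak g$ is *unimodular* if $\operatorname{tr}\mathrm{ad}_\xi=0$ for all $\xi$. Our main result is proved in Appendix B.

**Theorem 1.** *Let $\mathfrak g\ne0$ be unimodular, and let $\epsilon>0$.*

1. *If $\mathfrak g$ is isomorphic to $\mathbb R$, $\mathfrak{se}(2)$ or $\mathfrak{so}(3)$, then every gait of every swimmer has a terminal velocity.*
2. *Otherwise there is a swimmer, whose shape space is a circle, with a gait that has a runaway.*

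**Remark 1.** On $\mathfrak{se}(3)$ every $\mathrm{ad}_\xi$ has purely imaginary spectrum, so all its subalgebras are unimodular. Part 2 is consistent with the slow manifold theorem because the gait is chosen after $\epsilon$.

## 3 Speed Limits on the Line, the Plane, and the Sphere

In this section we explain what distinguishes $\mathfrak{se}(2)$ and $\mathfrak{so}(3)$, and state a quantitative form of Theorem 1(1).

### 3.1 Construction of a corrected Casimir function

For both algebras we may identify $\mathfrak g$ and $\mathfrak g^*$ with $\mathbb R^3$ so that

$$\mathrm{ad}^*_\xi p=P\times\xi .$$

Here $P$ is the orthogonal projection of $p$ onto a subspace $E$. For $\mathfrak{so}(3)$ we have $E=\mathbb R^3$. For $\mathfrak{se}(2)$ we have $E=\mathbb R^2\times\{0\}$, and $P$ is the linear momentum.

Unlike the energy, the Casimir function $\frac12|P|^2$ changes only through drag. However, drag may increase it, since $P\cdot V\Omega$ has no definite sign. The next lemma removes the indefinite part by adding to the Casimir a term linear in $p$. Adding cross terms to a Lyapunov function is a familiar device (Bloch et al., 1994; Villani, 2009). It succeeds here because every skew form on $\mathbb R^3$ is a triple product.

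**Lemma 1.** *There is a smooth $w\colon S\to\mathbb R^3$ such that, for all $r$ and $p$,*

$$P\cdot V\Omega-w\cdot(P\times\Omega)\ge\lambda_0|P|^2 .$$

*Proof.* Let $I_E,V_E$ be the compressions of $I,V$ to $E$. Since $I_E$ is positive definite, the equation

$$XI_E+I_EX=2V_E$$

has a unique solution $X$, which is symmetric and smooth in $r$. If $Xu=\lambda u$ with $u\neq0$, then $\lambda\,u\cdot Iu=u\cdot Vu$. Thus $X\ge\lambda_0$.

The bilinear form $(x,x')\mapsto x\cdot Vx'-Xx\cdot Ix'$ on $E\times\mathbb R^3$ is skew on $E\times E$. Since $E$ has codimension at most one, it extends uniquely to a skew form on $\mathbb R^3$. Write this form as $w\cdot(x\times x')$. Taking $x=P$ and $x'=\Omega$ gives

$$P\cdot V\Omega-w\cdot(P\times\Omega)=XP\cdot p=XP\cdot P.\qquad\square$$

### 3.2 Speed limits hold at every inertia-damping ratio

We say that a planar swimmer has *no added mass* if $I=\operatorname{diag}(m_0,m_0,J(r))$ with $m_0$ constant, and $A_{\rm mech}$ is purely rotational. Any planar linkage whose kinetic energy is that of its own material has this form in a frame at its center of mass. The following theorem is proved in §A.1.

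**Theorem 2.** *Let $\mathfrak g$ be $\mathbb R$, $\mathfrak{se}(2)$ or $\mathfrak{so}(3)$, and let $0<\lambda<\lambda_0$. There is a constant $C$, depending only on the swimmer and $\lambda$, with the following property. For every $\epsilon>0$ and every $C^1$ shape motion with $|\dot r|\le B$, all solutions satisfy*

$$|p(t)|\le C\beta\,e^{-\lambda t/\epsilon}|p(0)|+C\beta^2B\qquad(t\ge0).$$

*Here $\beta=1$ for $\mathbb R$, for $\mathfrak{so}(3)$, and for planar swimmers with no added mass. For general planar swimmers, $\beta=1+\epsilon B$.*

In the cases with $\beta=1$, the eventual speed is at most a fixed multiple of $B$, however large the inertia and however irregular the shape motion.

**Corollary 1.** *For these three algebras, every $T$-periodic gait admits a motion with $T$-periodic body velocity, for every $\epsilon>0$.*

*Proof.* A smooth $T$-periodic differential equation on $\mathbb R^n$, all of whose solutions eventually remain in one fixed ball, has a $T$-periodic solution (Pliss, 1966, §2). $\square$

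## 4 A Runaway Swimmer in Three Dimensions

The swimmers of Theorem 1(2) are specified abstractly by their tensors. We now show that runaway also occurs for an explicit arrangement of masses and slender blades.

### 4.1 Modeling a telescoping propeller

Let $G=\mathsf{SE}(3)$. The shape variable is a radius $\rho\in[\rho_1,\rho_2]\subset(0,\infty)$, and we fix a height $h\ge\rho_2$. Let $n_1,n_2,n_3$ be unit vectors perpendicular to $e_3$ and $120^\circ$ apart.

Place a mass $\frac13$ at each point $\rho n_i$. At each of the six points $\rho n_i\pm he_3$, place a short massless blade with direction $\tau_i=(e_3\times n_i+e_3)/\sqrt2$. A blade with velocity $u$ feels the force $-\frac16\big(2u-(\tau_i\cdot u)\tau_i\big)$. This is slender-body drag with anisotropy ratio $2$ (Cox, 1970), the ratio used by Kvalheim et al. (2019).

Write $\xi=(v,\omega)$ and $p=(P,L)$, and let $\perp$ denote components perpendicular to $e_3$. Radial motion produces no net momentum, force or torque, so $A_{\rm mech}=A_{\rm visc}=0$. Summing over the masses and blades gives

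$$
\begin{aligned}
\langle I\xi,\xi\rangle&=|v|^2+\rho^2\omega_3^2+\tfrac12\rho^2|\omega_\perp|^2,\\
\langle V\xi,\xi\rangle&=2\langle I\xi,\xi\rangle-\tfrac12(v_3+\rho\omega_3)^2-\tfrac14|v_\perp-\rho\omega_\perp|^2+\tfrac74h^2|\omega_\perp|^2 .
\end{aligned}
$$

Since $v=P$, Eqn. (1) becomes $\dot P=P\times\omega+F/\epsilon$ and $\dot L=L\times\omega+M/\epsilon$, where

$$
\begin{aligned}
F_3&=-\tfrac32P_3+\tfrac1{2\rho}L_3, & M_3&=\tfrac\rho2P_3-\tfrac32L_3,\\
F_\perp&=-\tfrac74P_\perp-\tfrac1{2\rho}L_\perp,\qquad & M_\perp&=-\tfrac\rho4P_\perp-\Big(\tfrac32+\tfrac{7h^2}{2\rho^2}\Big)L_\perp .
\end{aligned}\tag{3}
$$

### 4.2 Onset and persistence of runaway

Call a solution *axial* if $P_\perp=L_\perp=0$, and let a bar denote the average over one period. The following theorem is proved in §A.2.

**Theorem 3.** *Let $\rho(t)$ be a gait of the propeller.*

1. *If $\overline{\rho}\cdot\overline{\rho^{-1}}<9$, then for every $\epsilon>0$ all axial solutions decay exponentially.*
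2. *If $\overline{\rho}\cdot\overline{\rho^{-1}}>9$, then for all sufficiently large $\epsilon$ there is a nonempty open set of initial momenta from which $|v(t)|$ grows exponentially.*
3. *For each gait and $\epsilon$ as in part 2, the same conclusion holds for every swimmer whose data $(I,V,A_{\rm mech},A_{\rm visc})$ are sufficiently $C^1$-close to those of the propeller.*

For example, $\rho=e^{3\cos t}$ has $\overline\rho=\overline{\rho^{-1}}\ge1+\frac94>3$.

### 4.3 Discussion

The mechanism is a loop between spin and translation. Contracting the propeller speeds up its blades, and drag converts their motion into thrust. Once expanded, the propeller acts as a windmill with a long lever arm and recovers angular momentum. The slow manifold gives no warning of this: it is $\{p=0\}$, so the reduced model is $\xi=0$ to all orders in $\epsilon$.

Part 3 allows small blade masses, small drag on the supporting frame, small added mass, and small asymmetries. It does not follow from continuity of Floquet exponents. A perturbation of $I$ changes the terms of (1) that are quadratic in $p$, and along a runaway this change eventually dwarfs the drag. The proof therefore builds a trapping region from quantities which the quadratic terms conserve for every $I$.

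The required stroke is large. By the Kantorovich inequality, the condition in part 2 forces $\rho_2/\rho_1>17+12\sqrt2\approx34$. The energy comes from the actuators which enforce the gait. For a physical device, the theorem means that within this regime speed must be limited by something absent from (1), such as actuator saturation or nonlinear drag.

## 5 Conclusion

Among nonzero unimodular symmetry algebras, linear drag guarantees a terminal velocity exactly for $\mathbb R$, $\mathfrak{se}(2)$ and $\mathfrak{so}(3)$. Planar models of the form (1) therefore cannot display an instability which occurs robustly in three dimensions.

Two questions remain open. We do not know whether the factor $(1+\epsilon B)^2$ in Theorem 2 is needed when there is added mass. We also have not classified the non-unimodular algebras, although Remark 2 below confines the remaining candidates to one solvable family.

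## Appendix A — Proofs of the Speed Limit and of Robust Runaway

### A.1 Proof of Theorem 2

*Preliminary reductions.* By rescaling we may take $\epsilon=1$. For $\mathfrak g=\mathbb R$ the equation is $\dot p=-(V/I)p+O(B)$, and the claim is immediate.

For the other two algebras, (2) gives $\dot H\le-2\lambda H+CB^2$ whenever $B\le B_0$, for a suitable $B_0>0$. This proves the claim for such $B$. We may therefore assume $B\ge B_0$, so that $1\le CB$. Write (1) as

$$\dot p=P\times(\Omega-a)-V\Omega+b,\qquad |a|+|b|\le CB .$$

*The corrected Casimir.* Since $|\dot w|\le CB$, Lemma 1 gives

$$\frac{d}{dt}\Big(\tfrac12|P|^2+w\cdot p\Big)\le-\lambda_0|P|^2+CB(|p|+1).\tag{4}$$

*The remaining component.* We next find $N\ge0$ such that $|P|+N$ is comparable to $|p|$ and

$$\tfrac12\frac{d}{dt}N^2\le-\lambda_0N^2+C_1\beta N|P|+CBN.\tag{5}$$

For $\mathfrak{so}(3)$, take $N=0$.

For a planar swimmer with no added mass, take $N=|p_3|$. Then $(P\times\xi)_3=0$, so $\dot p_3=-(V_{33}/J)p_3+O(|P|+B)$. Since $V_{33}/J\ge\lambda_0$, (5) holds with $\beta=1$.

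For a general planar swimmer, take $N^2=p\cdot Kp$ with $K=I^{-1}/(I^{-1})_{33}$. The vector $Kp$ is a positive multiple of $\Omega$. Hence $Kp\cdot(P\times\Omega)=0$ and $Kp\cdot V\Omega\ge\lambda_0N^2$. The normalization $K_{33}\equiv1$ gives $|p\cdot\dot Kp|\le CB|p||P|$, and $Kp\cdot(P\times a)$ obeys the same bound. Thus (5) holds with $\beta=1+B$.

*Combining the estimates.* Fix $0<\eta\le1$ with $C_1\eta<\lambda_0-\lambda$, and set

$$\Lambda^2=|P|^2+(\eta N/\beta)^2,\qquad U=\tfrac12\Lambda^2+w\cdot p .$$

Then $\Lambda\le C|p|$ and $|p|\le C\beta\Lambda$. In particular $|U-\frac12\Lambda^2|\le C\beta\Lambda$. Adding $(\eta/\beta)^2$ times (5) to (4), and then using Young's inequality, we obtain

$$\dot U\le-(\lambda_0-C_1\eta)\Lambda^2+CB\beta\Lambda+CB\le-2\lambda U+CB^2\beta^2 .$$

We also have $\frac14\Lambda^2-C\beta^2\le U\le\Lambda^2+C\beta^2$. Integration therefore gives $\Lambda(t)\le Ce^{-\lambda t}\Lambda(0)+CB\beta$. The comparisons between $\Lambda$ and $|p|$ finish the proof. $\square$

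### A.2 Proof of Theorem 3

*Axial solutions.* The cross products vanish on the axial subspace, which is therefore invariant. There the ratio $P_3/L_3$ obeys

$$2\epsilon\dot s=\rho^{-1}-\rho s^2.\tag{6}$$

The interval $[1/\rho_2,1/\rho_1]$ is positively invariant for (6), so it contains a solution $s(t)$ with the period of the gait. Define

$$\sigma=\rho s,\qquad Z=P-sL,\qquad Y=sL_\perp .$$

Axial solutions satisfy

$$2\epsilon\dot Z_3=-(\sigma+3)Z_3,\qquad 2\epsilon\dot L_3=(\sigma-3)L_3+\rho Z_3 .$$

Their larger Floquet exponent is thus $\mu=(\overline\sigma-3)/(2\epsilon)$. By the Cauchy–Schwarz inequality and the average of (6),

$$\overline\sigma^{\,2}\le\overline\rho\cdot\overline{\rho s^2}=\overline\rho\cdot\overline{\rho^{-1}} .$$

This proves part 1. As $\epsilon\to\infty$ the oscillation of $s$ is $O(1/\epsilon)$, so the inequality becomes an equality in the limit. Under the hypothesis of part 2, we therefore have $\mu>0$ for all large $\epsilon$. Fix such an $\epsilon$.

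*A cone defined by conserved quantities.* For any swimmer with $G=\mathsf{SE}(3)$, split the derivative along (1) as $\mathcal Q+\mathcal L+\mathcal C$. Here $\mathcal Q$ is the derivative along $\mathrm{ad}^*_\Omega p$. The operator $\mathcal L$ consists of $\partial_t$ and the terms linear in $p$, and $\mathcal C$ comes from the term independent of $p$. These operators change the degree of homogeneity in $p$ by $+1$, $0$ and $-1$ respectively.

For every inertia tensor, $\mathcal Q$ annihilates $|P|^2$, $P\cdot L$ and $H$. It therefore annihilates the degree-zero function

$$\Theta=\frac{s^2}{|P|^2}\Big((1-\sigma^2)|P|^2-2s\,P\cdot L+2\sigma^2H\Big).$$

For the propeller, $2H=|P|^2+(|L|^2+|L_\perp|^2)/\rho^2$, and $\Theta$ equals

$$\Theta_0:=s^2\big(|Z|^2+|Y|^2\big)/|P|^2 .$$

We work on the cone $\mathcal K=\{P_3>0,\ \Theta_0\le3\delta\}$. For small $\delta$ it is compact modulo scaling and time periodicity. On it, both $P$ and $sL$ equal $|P|\big(e_3+O(\Theta_0^{1/2})\big)$.

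*Estimates for the propeller.* Let

$$y=\log\frac{|P|}{s}-\int_0^t\Big(\frac{\sigma-3}{2\epsilon}-\mu\Big)dt' .$$

Then $y-\log|P|$ is periodic and $\mathcal Qy=0$. From (3) and (6),

$$\mathcal L\log\frac{|P|}s=\frac{\sigma-3}{2\epsilon}+O(\Theta_0^{1/2}),\qquad\text{so}\qquad \mathcal Ly=\mu+O(\Theta_0^{1/2}).\tag{7}$$

The same equations give, for some smooth periodic $b_1(t)$,

$$
\begin{aligned}
\epsilon\mathcal LZ_3&=-\tfrac{\sigma+3}2Z_3,\\
\epsilon\mathcal LZ_\perp&=\tfrac{\sigma-7}4Z_\perp+b_1Y,\\
\epsilon\mathcal LY&=-\tfrac\sigma4Z_\perp-\Big(\tfrac32+\tfrac{3\sigma}4+\tfrac{7h^2}{2\rho^2}-\tfrac1{2\sigma}\Big)Y .
\end{aligned}
$$

Note that $1/\sigma\le\rho_2/\rho\le h^2/\rho^2$. After subtracting $(\sigma-3)/2$, each of the three diagonal coefficients is therefore at most $-\sigma/4$. Hence, for some smooth periodic $b_2(t)$,

$$\mathcal L\Theta_0\le-\frac{\sigma}{2\epsilon}\Theta_0+b_2\frac{Z_\perp\cdot Y}{|P|^2}+O(\Theta_0^{3/2}).$$

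To remove the cross term, use $\mathcal Q(P\times L)=(P\times L)\times\omega$ and $\omega_\perp=2L_\perp/\rho^2$. These give

$$\mathcal Q\big(e_3\cdot(P\times L)\big)=\frac2{\rho^2}\big(L_3\,Z_\perp\cdot L_\perp-Z_3|L_\perp|^2\big).$$

The function $\chi=-\frac12b_2\sigma^2\,e_3\cdot(P\times L)/|P|^3$ has degree $-1$. It satisfies $\mathcal Q\chi=-b_2Z_\perp\cdot Y/|P|^2+O(\Theta_0^{3/2})$. Together with (7), this lets us fix $\delta$ so small that

$$\mathcal Ly>\mu/2\ \text{ on }\mathcal K,\qquad \mathcal L\Theta+\mathcal Q\chi<0\ \text{ on }\mathcal K\cap\{\Theta_0\ge\delta\}.\tag{8}$$

*Trapping for nearby swimmers.* Keep $s,\sigma,y,\chi,\Theta_0$ and $\mathcal K$ fixed. Let $\Theta,\mathcal Q,\mathcal L,\mathcal C$ now be those of a $C^1$-close swimmer. The expressions in (8) have degree zero, so by compactness (8) still holds, and $|\Theta-\Theta_0|<\delta/4$ on $\mathcal K$. Since $\mathcal Q\Theta=\mathcal Qy=0$ exactly, solutions in $\mathcal K$ satisfy

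$$\frac d{dt}(\Theta+\chi)=\mathcal L\Theta+\mathcal Q\chi+O(|P|^{-1}),\qquad \dot y=\mathcal Ly+O(|P|^{-1}).$$

Take $R$ large. On $\mathcal K\cap\{y\ge R\}$ we then have $|\Theta+\chi-\Theta_0|<\delta/2$ and $\dot y\ge\mu/4$. Moreover $\Theta+\chi$ has negative derivative wherever it equals $2\delta$. Consequently the set

$$\mathcal K\cap\{y>R,\ \Theta+\chi<2\delta\}$$

is open and positively invariant, and it is nonempty at every time. In it $|P|$ grows exponentially. Finally $|v|\ge|P|/2$ there, provided the swimmer is close enough and $R$ is large enough. This proves parts 2 and 3. $\square$

## Appendix B — Classification of the Symmetry Algebras

Theorem 1(1) follows from Theorem 2. For part 2 we may take $\epsilon=1$ by rescaling. Say that $\mathfrak g$ *admits runaway* if there are smooth periodic positive definite tensors $I(t),V(t)$ and a smooth curve $a(t)\in\mathfrak g$ of the same period such that

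$$\dot p=\mathrm{ad}^*_{I^{-1}p-a}\,p-VI^{-1}p\tag{9}$$

has an exponentially growing solution. Eqn. (9) is (1) for a circular shape space, with $r(t)=t$ and $A_{\rm mech}\dot r=A_{\rm visc}\dot r=a$.

**Lemma 2.** *If a quotient $\mathfrak g/\mathfrak k$ admits runaway, then so does $\mathfrak g$.*

*Proof.* Identify $\mathfrak g/\mathfrak k$ with a linear complement of $\mathfrak k$, and extend $I,V$ by direct sum with an inner product on $\mathfrak k$. The projection $\pi\colon\mathfrak g\to\mathfrak g/\mathfrak k$ satisfies $\mathrm{ad}^*_\xi\pi^*q=\pi^*\mathrm{ad}^*_{\pi\xi}q$. Hence $\pi^*$ carries solutions to solutions. $\square$

### B.1 Exact runaway solutions

We shall prescribe a motion first and find its tensors afterwards. If $\langle u,\zeta\rangle>0$, then

$$\frac{u\otimes u}{\langle u,\zeta\rangle}+\big(\text{orthogonal projection onto }\zeta^\perp\big)\tag{10}$$

is symmetric positive definite, depends smoothly on $(u,\zeta)$, and sends $\zeta$ to $u$. Throughout this subsection we set $y(t)=\frac12(t+\sin2t)$, so that

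$$\dot y-2\cos^2t=-\tfrac12.\tag{11}$$

Let $\mathfrak g_p=\{\xi:\mathrm{ad}^*_\xi p=0\}$. The minimum of $\dim\mathfrak g_p$ is the *index* of $\mathfrak g$. It is attained on the open set of *regular* $p$, where $\mathfrak g_p$ varies smoothly. The index has the same parity as $\dim\mathfrak g$.

**Lemma 3.** *Suppose that $\mathfrak g$ has index at least $2$, and that some regular $p_0$ does not vanish on $\mathfrak g_{p_0}$. Then $\mathfrak g$ admits runaway.*

*Proof.* Choose $q\in\mathfrak g^*$ such that $p_0$ and $q$ are linearly independent on $\mathfrak g_{p_0}$. For small $\delta>0$, the covector $u(t)=p_0+(\delta\sin t)q$ is regular, and $u(t),q$ are independent on $\mathfrak g_{u(t)}$. Let $\zeta(t)\in\mathfrak g_{u(t)}$ be the least-norm solution of

$$\langle u,\zeta\rangle=1,\qquad\langle q,\zeta\rangle=-2\delta^{-1}\cos t .$$

Put $F=-(\dot yu+\dot u)$. By (11), $\langle F,\zeta\rangle=\frac12$. Formula (10) gives periodic tensors with $I\zeta=u$ and $V\zeta=F$. Then $p=e^yu$ solves (9) with $a=0$. $\square$

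The next proof extends the trace argument showing that algebras of index zero are not unimodular (Ooms, 1980).

**Lemma 4.** *A nonzero unimodular algebra which does not admit runaway has index $1$, and hence odd dimension.*

*Proof.* It suffices to find a regular $p$ that does not vanish on $\mathfrak g_p$. This excludes index $0$, and Lemma 3 then excludes index at least $2$.

Suppose there is no such $p$. The annihilator of $\mathfrak g_p$ is the image of $X\mapsto\mathrm{ad}^*_Xp$. This map has constant rank on the regular set, so there is a smooth $X(p)$ on that set with

$$\langle p,[X(p),Y]\rangle=\langle p,Y\rangle\quad\text{for all }Y\in\mathfrak g .$$

Differentiate in a direction $q$, and then take $Y\in\mathfrak g_p$. The term containing the derivative of $X$ vanishes, leaving $\langle q,[X,Y]\rangle=\langle q,Y\rangle$. Thus $\mathrm{ad}_X$ is the identity on $\mathfrak g_p$.

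On $\mathfrak g/\mathfrak g_p$, the form $\varpi(Y,Z)=\langle p,[Y,Z]\rangle$ is symplectic. The Jacobi identity gives

$$\varpi([X,Y],Z)+\varpi(Y,[X,Z])=\varpi(Y,Z).$$

So $\mathrm{ad}_X-\frac12$ is infinitesimally symplectic on the quotient, and therefore traceless there. It follows that $\operatorname{tr}\mathrm{ad}_X=\frac12(\dim\mathfrak g+\dim\mathfrak g_p)>0$, a contradiction. $\square$

**Lemma 5.** *The algebra $\mathfrak{su}(2)\ltimes\mathbb H$ admits runaway. Here $\mathfrak{su}(2)=\operatorname{Im}\mathbb H$ acts on the quaternions by left multiplication.*

*Proof.* Using the Euclidean inner product to identify the algebra with its dual, we have

$$\mathrm{ad}^*_{(\omega,v)}(L,P)=\big(2L\times\omega-\operatorname{Im}(P\bar v),\,-\omega P\big).$$

The maps $R_\phi(\omega,v)=(\omega,ve^{\mathbf i\phi})$ are orthogonal automorphisms. Set

$$\ell_\pm=e^{\pm4\sin t},\qquad w_\pm=\tfrac12\mp\tfrac14\cos t,\qquad\nu_\pm=w_\pm/\ell_\pm,$$

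$$u=(\ell_+\mathbf i+\mathbf j,\ \ell_-),\qquad\zeta=\big(\nu_+\mathbf i,\ \nu_-+2\nu_+\ell_-^{-1}\mathbf k\big),\qquad a=(\alpha\mathbf k,0),$$

where $\alpha(t)$ will be chosen below. Direct calculation gives

$$\mathrm{ad}^*_\zeta u=(0,-\nu_+\ell_-\mathbf i)=-\nu_+\,\partial_\phi R_\phi u\big|_{\phi=0},\qquad \mathrm{ad}^*_au=\big(2\alpha(\mathbf i-\ell_+\mathbf j),\,-\alpha\ell_-\mathbf k\big).$$

Put $F=-(\dot yu+\dot u+\mathrm{ad}^*_au)$. In the two summands $\operatorname{Im}\mathbb H$ and $\mathbb H$, the pairings of $u$ with $\zeta$ are $w_+>0$ and $w_->0$. The corresponding pairings of $F$ with $\zeta$ are

$$-w_+(\dot y+4\cos t)-2\alpha\nu_+\qquad\text{and}\qquad-w_-(\dot y-4\cos t)+2\alpha\nu_+ .$$

By (11) these sum to $\frac12$. Choose the periodic function $\alpha$ so that both equal $\frac14$.

The second components of $u,\zeta,F$ lie in $E=\operatorname{span}(1,\mathbf k)$. Apply (10) separately on $\operatorname{Im}\mathbb H$ and on $E$. Extend to the orthogonal sum $\mathbb H=E\oplus E\mathbf i$ so as to commute with right multiplication by $\mathbf i$. This yields periodic positive definite $I,V$ which commute with every $R_\phi$ and satisfy $I\zeta=u$ and $V\zeta=F$.

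Now let $\dot\phi=-e^y\nu_+$ and $p=e^yR_\phi u$. Since $R_\phi a=a$,

$$\dot p=e^{2y}R_\phi\,\mathrm{ad}^*_\zeta u-e^yR_\phi(\mathrm{ad}^*_au+F),$$

which is (9). $\square$

### B.2 Runaway through fast oscillation

The remaining examples use one-frequency averaging and an adiabatic invariant (see Arnold, Kozlov and Neishtadt, 2006). We include the estimate that is needed.

**Lemma 6.** *If $D$ has nonzero real eigenvalues of opposite signs, then $\mathbb R\ltimes_D\mathbb R^2$ admits runaway. So does $\mathfrak{sl}(2,\mathbb R)$.*

*Proof. A family of systems.* Choose a basis with $[e_0,e_1]=d_1e_1$ and $[e_0,e_2]=-d_2e_2$, where $d_1,d_2>0$ and $d_1+d_2=1$. Let $(L,P_1,P_2)$ be the components of $p$, and let $\eta\ge0$ be a small parameter.

- For $\mathbb R\ltimes_D\mathbb R^2$, we have $[e_1,e_2]=0$. The function $c=P_1^{d_2}P_2^{d_1}$ is a Casimir on $\{P_1,P_2>0\}$.
- For $\mathfrak{sl}(2,\mathbb R)$, take $d_1=d_2=\frac12$ and $[e_1,e_2]=\eta e_0$ with $\eta>0$. A Casimir is $c=(P_1P_2+\eta L^2)^{1/2}$. At $\eta=0$ this reduces to the previous case.

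Put $P_\pm=P_1\pm P_2$ and $a=0$. Take

$$2H=L^2/j+P_-^2+\eta P_+^2 ,$$

and take the diagonal drag tensor which damps $L,P_-,P_+$ at rates $\eta,\ \alpha_-+\eta,\ \alpha_++\eta$. The smooth periodic functions $j>0$ and $\alpha_\pm\ge0$ will be chosen below. For $\eta>0$ both tensors are positive definite, and the equations extend smoothly to $\eta=0$.

Use the variables $y=\log c$, $z=\sqrt{2H}/c$, and the polar angle $\theta$ of $(L/\sqrt j,P_-)$. The quadratic terms of (9) conserve $c$ and $H$. By homogeneity, wherever these variables are coordinates, (9) has the form

$$\dot\theta=e^y\gamma(t,z,\theta)+\gamma_0(t,z,\theta),\qquad(\dot y,\dot z)=f(t,z,\theta).\tag{12}$$

*The averaged system at $\eta=0$.* Let $u=\log(P_1/P_2)$ and $\varphi(u)=e^{d_1u}-e^{-d_2u}$. Then $\varphi$ is an increasing diffeomorphism of $\mathbb R$, and

$$\varphi(u)=z\sin\theta,\qquad L=\sqrt j\,cz\cos\theta .$$

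So $(y,z,\theta)$ are coordinates for $z>0$. The quadratic terms give $\dot u=L/j$, whence $\gamma=\varphi'(u)/\sqrt j>0$.

Let $[\,\cdot\,]$ denote the average over $\theta$ with weight proportional to $1/\gamma$, and define

$$\kappa(z)=[\cos^2\theta]\in(0,1),\qquad g(z)=\tfrac12\big[d_1e^u+d_2e^{-u}-1\big].$$

Differentiating $c$ and $H$ and averaging gives

$$\dot y=\alpha_-g-\alpha_+(g+1),\qquad\frac{\dot z}z=-\kappa\frac{\dot j}{2j}-\alpha_-(1-\kappa)-\dot y.\tag{13}$$

As $z\to0$, we have $\kappa\to\frac12$ and $g\to0$.

As $z\to\infty$, we have $\kappa\to1$ and $g\to\infty$. To see this, note that $\varphi'\asymp1+|\varphi|=1+z|\sin\theta|$. Hence $\int d\theta/\varphi'\asymp(\log z)/z$, while $\int\sin^2\theta\,d\theta/\varphi'=O(1/z)$. This gives $1-\kappa=O(1/\log z)$ and $[\varphi']\asymp z/\log z$. The claim about $g$ follows from $d_1e^u+d_2e^{-u}\ge\min(d_1,d_2)\,\varphi'(u)$.

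The function $\psi(z)=\int_1^z dz'/(z'\kappa(z'))$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Set $\Psi=\psi+\frac12\log j$ and $\Upsilon=y+\frac34\Psi$. Then (13) becomes

$$\dot\Psi=\alpha_+f_+-\alpha_-f_-,\qquad\dot\Upsilon=\alpha_+h_++\alpha_-h_- ,$$

where

$$f_+=\frac{g+1}\kappa,\quad f_-=\frac{g+1-\kappa}\kappa,\quad h_+=\tfrac34f_+-g-1,\quad h_-=g-\tfrac34f_- .$$

We regard these four quantities as functions of $\psi$. As $\psi\to-\infty$, we have $f_+\to2$ and $h_+\to\frac12$. As $\psi\to+\infty$, both $f_-$ and $h_-$ tend to $+\infty$.

*Choice of the gait.* By these limits we can choose an interval $\mathcal J=[\psi_1,\psi_2]$ and a number $k>0$ such that

$$h_->0\ \text{ on }\mathcal J,\qquad f_-(\psi_1)<2k<f_-(\psi_2).$$

Next choose $M$ so large that, on $\mathcal J-M$,

$$h_+>0,\qquad f_-(\psi_1)<kf_+<f_-(\psi_2).$$

The gait has four smooth stages, and $\alpha_\pm$ vanish except where specified:

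1. With $j=1$, apply a pulse of $\alpha_-$ with integral $\tau$.
2. Raise $j$ to $e^{2M}$.
3. Apply a pulse of $\alpha_+$ with integral $k\tau$.
4. Return $j$ to $1$.

Starting from $\Psi\in\mathcal J$, the averaged increments over one period are

$$
\begin{aligned}
\Delta\Psi&=\tau\big(kf_+(\Psi-M)-f_-(\Psi)\big)+O(\tau^2),\\
\Delta\Upsilon&=\tau\big(kh_+(\Psi-M)+h_-(\Psi)\big)+O(\tau^2).
\end{aligned}
$$

Fix $\tau>0$ small. The period map for $\Psi$ is increasing, since it comes from a scalar differential equation, and it moves both endpoints of $\mathcal J$ inward. We have therefore shown:

$(*)$ One period maps $\Psi\in\mathcal J$ into a compact subset of the interior of $\mathcal J$, and increases $\Upsilon$ by at least a positive constant.

*Return to the exact equations.* The averaged solutions just used keep $z$ in a compact subset of $(0,\infty)$. For small $\eta>0$, the variables $(y,z,\theta)$ remain coordinates over a neighborhood of that subset. There $\gamma$ remains positive, and the averaged field $[f]$ depends smoothly on $\eta$. Keeping the same function $\psi$, we may thus fix $\eta>0$ so that $(*)$ still holds for the averaged system.

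The function $q=\int_0^\theta(f-[f])\gamma^{-1}d\theta'$ is smooth and periodic in $\theta$. By (12),

$$\frac d{dt}\big((y,z)-e^{-y}q\big)=[f]+O(e^{-y}).$$

By Grönwall's inequality, exact and averaged solutions differ by $O(e^{-y(0)})$ over one period, uniformly in $\theta(0)$. So $(*)$ holds for exact solutions whenever $\Upsilon(0)$ is large enough. By induction it holds in every later period. Hence $y$ grows at least linearly, and $|p|\ge e^y/C$ grows exponentially. $\square$

### B.3 Proof of Theorem 1(2)

Let $\mathfrak g\neq0$ be unimodular, and suppose that it does not admit runaway. By Lemma 2, none of its quotients does.

Let $\mathfrak r$ be the radical of $\mathfrak g$, and put $\mathfrak n=[\mathfrak g,\mathfrak r]$. Then $\mathfrak n$ is a nilpotent ideal and $\mathfrak g/\mathfrak n$ is reductive (Bourbaki, 1989, Ch. I). This quotient is nonzero, because a nonzero nilpotent algebra is not perfect. A reductive algebra is unimodular, and its index is the dimension of a Cartan subalgebra. By Lemma 4, $\mathfrak g/\mathfrak n$ is therefore $\mathbb R$, $\mathfrak{su}(2)\cong\mathfrak{so}(3)$ or $\mathfrak{sl}(2,\mathbb R)$. Lemma 6 excludes the last.

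If $\mathfrak n=0$ we are done. Otherwise let $W=\mathfrak n/[\mathfrak n,\mathfrak n]\ne0$.

*The case $\mathfrak g/\mathfrak n=\mathfrak{su}(2)$.* By Levi's theorem, $\mathfrak g/[\mathfrak n,\mathfrak n]=\mathfrak{su}(2)\ltimes W$, which is unimodular. Since $\mathfrak n=\mathfrak r=[\mathfrak g,\mathfrak n]$, the module $W$ has no trivial summand.

The stabilizer of any covector $p$ contains $\{v\in W:\langle p,[\mathfrak{su}(2),v]\rangle=0\}$. So the index is at least $\dim W-3$. By Lemma 4, $\dim W$ is even and at most $4$. The only nontrivial irreducible real $\mathfrak{su}(2)$-modules of dimension at most $4$ are $\mathbb R^3$ and $\mathbb H$. Thus $W=\mathbb H$, contradicting Lemma 5.

*The case $\mathfrak g/\mathfrak n=\mathbb R$.* Write $\mathfrak g=\mathbb Re\oplus\mathfrak n$, and let $D$ be the map induced by $\mathrm{ad}_e$ on $W$. Since $\mathfrak n=[\mathfrak g,\mathfrak g]$, the map $D$ is invertible.

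The successive quotients of the lower central series of $\mathfrak n$ are quotients of tensor powers of $W$. Hence every eigenvalue of $\mathrm{ad}_e$ on $\mathfrak n$ is a nonempty sum of eigenvalues of $D$. Since $\operatorname{tr}\mathrm{ad}_e=0$, the real parts of the eigenvalues of $D$ are neither all positive nor all negative. In particular, $D$ is not scalar.

In the quotient $\mathbb R\ltimes_DW$, consider a covector whose restriction $P$ to $W$ is nonzero. Its stabilizer is $\ker(P\circ D)\subset W$. Such covectors are dense, so they are regular and the index is $\dim W-1$. Since $D$ is not scalar, we can choose $P$ not proportional to $P\circ D$. Then $P$ does not vanish on the stabilizer, and Lemma 3 forces $\dim W=2$.

Lemma 6 now forces the eigenvalues of $D$ to be purely imaginary. Therefore $\mathfrak g/[\mathfrak n,\mathfrak n]\cong\mathfrak{se}(2)$.

Suppose finally that $[\mathfrak n,\mathfrak n]\neq0$. Then $[\mathfrak n,\mathfrak n]/[\mathfrak n,[\mathfrak n,\mathfrak n]]\cong\Lambda^2W$ is a line on which $e$ acts by $\operatorname{tr}D=0$. So $\mathfrak g/[\mathfrak n,[\mathfrak n,\mathfrak n]]$ is unimodular of dimension $4$, contradicting Lemma 4. Hence $\mathfrak g\cong\mathfrak{se}(2)$. $\square$

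**Remark 2.** Unimodularity of $\mathfrak g$ itself was used only to constrain the signs of the real parts of the eigenvalues of $D$. Any further nonzero algebra without runaway must therefore have the form $\mathbb Re\ltimes\mathfrak n$, where $\mathfrak n$ is nilpotent and all eigenvalues of $\mathrm{ad}_e$ on $\mathfrak n$ have positive real part.
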